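# Sharp Inertial Conditions for a Projection Method for Multivalued Variational Inequalities with a Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inertial projection method of Izuchukwu and Shehu (2021), with a safeguard for infeasible extrapolated points, for multivalued variational inequalities in $\mathbb R^N$. The mapping is continuous and locally bounded and a Minty solution exists, but no monotonicity is assumed. For inertial factors $\theta_n\in[0,1]$, we prove that the method converges on every such problem if and only if the sums $t_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots$ are bounded. In that case the iterates have finite length. For a constant factor, this enlarges the known range $[0,1/3)$ to the exact range $[0,1)$. If the feasible set is bounded, the distance to the solution set tends to zero for arbitrary $\theta_n\in[0,1]$, whereas every constant factor above one can produce a cycle. A second method extends the positive results to outer-semicontinuous, locally bounded mappings with convex values.

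**Keywords** Inertial methods · Multivalued variational inequalities · Minty solution · Finite length · Nested convex sets

## 1 Introduction

Let $C\subset\mathbb R^N$ be nonempty, closed and convex, and let $F:C\rightrightarrows\mathbb R^N$ have nonempty values. The Multivalued Variational Inequality Problem (MVIP) asks for $x^*\in C$ and $u\in F(x^*)$ with
$$\langle u,y-x^*\rangle\ge0\quad\forall y\in C.\tag{1}$$
It includes complementarity problems, nonsmooth convex minimization and many equilibrium models (see Facchinei and Pang 2003). We write $\Gamma$ for its solution set and
$$\Gamma_M:=\{z\in C:\ \langle u,y-z\rangle\ge0\ \ \forall y\in C,\ \forall u\in F(y)\}$$
for the set of Minty solutions.

For a continuous singlevalued mapping, Ye and He (2015) showed that $\Gamma_M\ne\emptyset$ suffices for convergence of a projection method that keeps all its separating half-spaces. Burachik and Díaz Millán (2020) obtained convergence under this condition for continuous multivalued mappings, by projecting the starting point at every iteration. He et al. (2019) gave further multivalued methods with accumulated half-spaces. Izuchukwu and Shehu (2021) added an inertial step, in the tradition of Polyak (1964), and arrived at the following method.

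**Algorithm 1.1** (Izuchukwu and Shehu 2021, Algorithm 3.2).

**Step 0.** Take $x_0,x_1\in\mathbb R^N$, $\gamma,\sigma\in(0,1)$, $\theta_n\in[0,1)$ and $\rho_n\in[\underline\rho,\bar\rho]\subset(0,\infty)$. Put $n=1$.

**Step 1.** Form $v_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=P_C(v_n-\rho_nu_n)$, where $u_n\in F(v_n)$. Stop if $y_n=v_n$.

**Step 2.** Find the largest $\alpha_n\in\{\gamma,\gamma^2,\dots\}$ for which, at $z_n=v_n+\alpha_n(y_n-v_n)$, some $w_n\in F(z_n)$ satisfies $\langle w_n,v_n-y_n\rangle\ge\sigma\langle u_n,v_n-y_n\rangle$.

**Step 3.** Let $x_{n+1}$ be the projection of $v_n$ onto $\{y:\langle w_i,y-z_i\rangle\le0,\ 2\le i\le n\}$. Increase $n$ and return to Step 1.

Their analysis uses the following quantities of Attouch and Cabot (2020), which we define for factors of either sign:
$$t_n:=1+\sum_{l=n}^\infty\prod_{j=n}^l|\theta_j|\in[1,\infty].$$
Their main result (Theorem 4.12) asserts convergence to a point of $\Gamma$ when $F$ is continuous and locally bounded on $\mathbb R^N$, $\emptyset\ne\Gamma\subset\Gamma_M$, all $t_n$ are finite and, for some $\varepsilon\in(0,1)$ and all large $n$,
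$$(1-\varepsilon)(1-\theta_{n-1})\ge\theta_nt_{n+1}\big(1+\theta_n+[\theta_{n-1}-\theta_n]_+\big).\tag{2}$$
For a constant factor, (2) is the bound $\theta<1/3$ of Alvarez and Attouch (2001). In general it forces $t_n\le2$ for large $n$. It therefore excludes factors tending to one, such as those of Nesterov (1983) and the choice $\theta_n=(n-1)/(n+4)$ in the experiments of Izuchukwu and Shehu.

Tuyen et al. (2024) later gave inertial algorithms for continuous singlevalued problems with $\Gamma_M\neq\emptyset$. Other authors change the form of the inertial step, for example by alternating it (Shehu and Iyiola 2020) or by using two extrapolations (Singh and Chandok 2026). A separate line of work bounds the complexity of finding approximate solutions under the Minty condition (Anagnostides et al. 2025; Soleymani et al. 2026). To our knowledge, the admissible inertial factors for Algorithm 1.1 have not been determined.

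Our aim is to determine them. The relevant condition is
$$T:=\sup_{n\ge1}t_n<\infty.\tag{3}$$
We work with Algorithm 3.3 below, which is Algorithm 1.1 with a safeguard for the case $v_n\notin C$. For continuous, locally bounded $F$ with $\Gamma_M\ne\emptyset$, the method either stops at a solution or generates an infinite sequence, and we prove the following.

- Under (3), the sequence has finite length and converges to a solution (Theorem 4.6). This covers all factors with $\limsup|\theta_n|<1$, without relaxation or any summability condition on the iterates.
- For $\theta_n\in[0,1]$, condition (3) is also necessary for convergence on all such problems, already in the plane (Theorem 6.5).
- If $C$ is bounded, then $\operatorname{dist}(x_n,\Gamma)\to0$ for arbitrary $\theta_n\in[0,1]$ (Theorem 4.7). This can fail for every constant factor above one (Example 6.4).

The positive results also hold for a second method, in which convexity of the values of $F$ replaces inner-semicontinuity (Theorem 5.2).

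The proof of sufficiency rests on the nestedness of the sets onto which we project. Without inertia, successive projections onto nested convex sets are self-contracted, and bounded self-contracted curves have finite length (Manselli and Pucci 1991; Daniilidis et al. 2015). Algorithmic uses of this fact appear in Argue et al. (2019) and Böhm and Daniilidis (2020), and extensions in Stepanov and Teplitskaya (2017) and Daniilidis et al. (2019). Inertia destroys self-contractedness, so we prove the length estimate that we need. Its proof combines the mean-width argument of Manselli and Pucci with an induction on the dimension, a strategy also used by Stepanov and Teplitskaya.

Section 2 collects standard facts and Section 3 states the two methods. Sections 4 and 5 analyze them. Section 6 gives the examples that prove sharpness, and Section 7 concludes.

## 2 Preliminaries

The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive. The point $P_Kx\in K$ is characterized by
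$$\langle x-P_Kx,y-P_Kx\rangle\le0\quad\forall y\in K.\tag{4}$$
Consequently,
$$\|P_Kx-y\|^2+\|x-P_Kx\|^2\le\|x-y\|^2\quad\forall y\in K.\tag{5}$$
If $x\in C$, $\rho>0$ and $y=P_C(x-\rho u)$, then (4) gives
$$\rho\langle u,x-y\rangle\ge\|x-y\|^2.\tag{6}$$
If in addition $u\in F(x)$ and $y=x$, then (4) gives $x\in\Gamma$.

**Definition 2.1** The mapping $F:C\rightrightarrows\mathbb R^N$ is

- *outer-semicontinuous* if its graph is closed;
- *inner-semicontinuous* if, whenever $x_n\to x$ in $C$ and $u\in F(x)$, there are $u_n\in F(x_n)$ with $u_n\to u$;
- *continuous* if it has both properties;
- *locally bounded* if each point of $C$ has a neighborhood $U$ with $F(U\cap C)$ bounded.

Since $C$ is closed, a locally bounded mapping sends bounded subsets of $C$ to bounded sets. We also note that, with $0\cdot\infty=0$,
$$t_n=1+|\theta_n|t_{n+1}.\tag{7}$$

The next three facts are classical. They are Carathéodory's theorem, the minimax theorem, and a theorem of Ostrowski (1966).

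**Lemma 2.2**

(a) *A nonnegative combination of finitely many vectors in $\mathbb R^d$ is a nonnegative combination of at most $d$ of them.*

(b) *If $X,Y$ are nonempty compact convex subsets of Euclidean spaces and $\Phi$ is affine in each variable, then $\min_X\max_Y\Phi=\max_Y\min_X\Phi$.*

(c) *If $\{x_n\}\subset\mathbb R^N$ is bounded and $x_{n+1}-x_n\to0$, then its set of cluster points is connected.*

## 3 Proposed Methods

Both methods are studied under the following hypotheses.

**Assumption 3.1**

(a) $C\subset\mathbb R^N$ is nonempty, closed and convex.

(b) $F:C\rightrightarrows\mathbb R^N$ has nonempty values and is locally bounded and outer-semicontinuous.

(c) $\Gamma_M\neq\emptyset$.

(d) For Algorithm 3.3, $F$ is inner-semicontinuous. For Algorithm 3.5, $F$ has convex values.

We first give criteria for (3).

**Proposition 3.2** *Condition (3) holds in each of the following cases:*

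(a) *$\limsup|\theta_n|<1$;*

(b) *$\{\theta_n\}$ is bounded and $\limsup|\theta_n\cdots\theta_{n+p-1}|<1$ for some $p\ge1$;*

(c) *$\theta_n\in[0,1)$, all $t_n$ are finite, and (2) holds for large $n$.*

*Proof* By (7), it suffices to bound $t_n$ for large $n$. In case (b), take $\Theta\ge1$ and $q<1$ with $|\theta_n|\le\Theta$ and $|\theta_n\cdots\theta_{n+p-1}|\le q$ for large $n$. Grouping the factors in blocks of length $p$ gives $t_n\le p\Theta^{p-1}/(1-q)$. Case (a) is the case $p=1$. In case (c), $\theta_nt_{n+1}\le1$, so $t_n\le2$. □

Our first method is the following.

**Algorithm 3.3.**

**Step 0.** Take $x_0,x_1\in\mathbb R^N$, real factors $\theta_n$, $\gamma,\sigma\in(0,1)$, $\rho_n\in[\underline\rho,\bar\rho]\subset(0,\infty)$, and a closed convex set $K_0\supset C$ (for instance $\mathbb R^N$ or $C$). Put $n=1$.

**Step 1.** Compute
$$v_n=x_n+\theta_n(x_n-x_{n-1}),\qquad\bar v_n=P_C(v_n).\tag{8}$$
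Choose $u_n\in F(\bar v_n)$ and put $y_n=P_C(\bar v_n-\rho_nu_n)$. If $y_n=\bar v_n$, stop: $\bar v_n\in\Gamma$.

**Step 2.** Put $\phi_n=\sigma\langle u_n,\bar v_n-y_n\rangle$. Find the largest $\alpha_n\in\{\gamma,\gamma^2,\dots\}$ for which, at $z_n=\bar v_n+\alpha_n(y_n-\bar v_n)$, some $w_n\in F(z_n)$ satisfies $\langle w_n,\bar v_n-y_n\rangle\ge\phi_n$.

**Step 3.** Compute $x_{n+1}=P_{K_n}(v_n)$, where
$$K_n=\{y\in K_{n-1}:\ \langle w_n,y-z_n\rangle\le0,\ \ \langle v_n-\bar v_n,y-\bar v_n\rangle\le0\}.$$
Increase $n$ and return to Step 1.

*Remark 3.4* (a) Suppose that $K_0=\mathbb R^N$ and that all $v_n$ lie in $C$, as happens when $C=\mathbb R^N$. Then Algorithm 1.1, from its second iteration on, is Algorithm 3.3.

(b) Some safeguard is needed when $v_n\notin C$. For $C=[0,\infty)$, $F\equiv1$ and $v_n=-1$, the test in Step 2 of Algorithm 1.1 reads $-1\ge-\sigma$ and never succeeds.

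(c) By (6), there are constants $\sigma_1>0$ and $\sigma_2\in(0,1)$ with
$$\sigma_1\|\bar v_n-y_n\|^2\le\phi_n\le\sigma_2\langle u_n,\bar v_n-y_n\rangle.\tag{9}$$
We use no other property of $\phi_n$. Our results therefore also hold for the second linesearch of Izuchukwu and Shehu, $\phi_n=\frac\sigma2\|\bar v_n-y_n\|^2$, provided that $\sigma\bar\rho<2$.

Subdifferentials of nonsmooth convex functions are generally not inner-semicontinuous. To cover them, we replace the linesearch by a loop that collects nearby values of $F$. This idea goes back to Wolfe (1975) and, for variational inequalities, to Konnov (1998).

**Procedure S.** The input is $x\in C$ and $n\ge1$. Put $\tau=1$ and $C(x)=\{y\in C:\|y-x\|\le1\}$.

1. Choose $u\in F(x)$ and put $W=\{u\}$.
2. Let $y$ maximize $\min_{w\in W}\langle w,x-y\rangle$ over $C(x)$. If the maximum is at most $\tau$, go to line 4.
3. Put $z=x+\tau(y-x)$ and take any $w\in F(z)$. If $\langle w,x-y\rangle\ge\tau/2$, return $(z,w)$. Otherwise add $w$ to $W$ and go to line 2.
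4. If $\tau\le1/n$, return $(x,0)$. Otherwise halve $\tau$ and go to line 1.

**Algorithm 3.5.** Take $x_0,x_1,\{\theta_n\}$ and $K_0$ as in Algorithm 3.3. At iteration $n\ge1$, compute $v_n$ and $\bar v_n$ by (8), and let $(z_n,w_n)$ be the output of Procedure S for $(\bar v_n,n)$. Then define $K_n$ and $x_{n+1}$ as in Step 3 of Algorithm 3.3.

**Lemma 3.6** *Under Assumption 3.1, both algorithms are well defined, $\Gamma_M\subset K_n$, and*
$$\|v_n-\bar v_n\|\le\|v_n-x_{n+1}\|,\qquad\langle w_n,\bar v_n-z_n\rangle\le\|w_n\|\,\|\bar v_n-x_{n+1}\|.\tag{10}$$

*Proof* If Algorithm 3.3 does not stop in Step 1, then $\phi_n<\langle u_n,\bar v_n-y_n\rangle$ by (9). Inner-semicontinuity gives elements of $F(\bar v_n+\gamma^j(y_n-\bar v_n))$ that tend to $u_n$ as $j\to\infty$. Hence the linesearch ends.

In Procedure S, a vector $w$ added in line 3 satisfies $\langle w'-w,x-y\rangle>\tau/2$, and so $\|w'-w\|>\tau/2$, for each earlier $w'\in W$. Since $F(C(x))$ is bounded, only finitely many vectors are added for each $\tau$. Only finitely many values of $\tau$ are used, so the procedure ends.

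In both methods $z_n\in C$, and $w_n\in F(z_n)$ or $w_n=0$. Thus $\Gamma_M$ satisfies the first inequality defining $K_n$, and by (4) it satisfies the second. So $K_n\supset\Gamma_M$ is nonempty. Putting $y=x_{n+1}$ in the two inequalities and using the Cauchy–Schwarz inequality gives (10). □

## 4 Convergence Analysis for Algorithm 3.3

We begin with a length estimate for sequences in which each point is separated from all later ones by a margin proportional to the next step. The error terms in the definition make an induction on the dimension possible.

**Definition 4.1** Fix $c\in(0,1]$ and let $\varepsilon\ge0$. An *$\varepsilon$-chain* in a Euclidean space $E$ consists of points $p_0,\dots,p_M\in E$, numbers $s_0\le\dots\le s_M$, and vectors $e_0,\dots,e_{M-1}\in E$ of norm at most one, such that, with $\ell_j=s_{j+1}-s_j$,
$$\|p_m-p_j\|\le s_m-s_j,\qquad\langle e_j,p_m-p_j\rangle+\varepsilon(s_m-s_j)\ge c\ell_j\qquad(0\le j<m\le M).\tag{11}$$
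Its *length* is $L=s_M-s_0$. A pair $(z,r)\in E\times[0,\infty)$ is a *target* of the chain if
$$\langle e_j,z-p_j\rangle+r\ge c\ell_j\qquad(0\le j<M).\tag{12}$$

**Lemma 4.2** *For each integer $k\ge0$ there are $\varepsilon_k\in(0,1/2]$ and $A_k\ge1$, depending only on $k$ and $c$, such that every $\varepsilon_k$-chain in a $k$-dimensional space with target $(z,r)$ satisfies*
$$L\le A_k(\|p_0-z\|+r).$$

*Proof* For $k=0$, take $\varepsilon_0=c/2$ and $A_0=1$. Then (11) with $m=j+1$ forces $\ell_j=0$.

Let $k\ge1$, and write $\bar\varepsilon=\varepsilon_{k-1}$ and $\bar A=A_{k-1}$. We consider $\varepsilon$-chains in dimension $k$ with $\varepsilon\le\bar\varepsilon/2$. The constants $S$, $D$ and $\omega$ below depend only on $k$ and $c$, and not on $\varepsilon$.

*Part 1. There is $S\geq1$ such that, for every such chain and each of its targets,*
$$\max_m\|p_m-z\|\le S(\|p_0-z\|+r+\varepsilon L).\tag{13}$$

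Put $\beta=\bar\varepsilon/4$, $\eta=\beta/(2\bar A+1)$ and $B=1+2/c\ge3$. Choose $J$ so that among any $J$ unit vectors in $\mathbb R^k$, two are at distance at most $\eta$. Put $S=B^{2J}/\eta$.

Translate so that $z=0$. If (13) fails, there is $R>\|p_0\|+r+\varepsilon L$ with $\max_m\|p_m\|\ge SR$. For $1\le i\le J$, let $j_i$ be the first index with $\|p_{j_i}\|\ge R_i:=B^{2i}R/\eta$. Then $j_i\geq1$. By (12),
$$\|p_{j+1}\|\le\|p_j\|+\ell_j\le\|p_j\|+(\|p_j\|+R)/c,$$
so $R_i\le\|p_{j_i}\|\le BR_i$. In particular, $j_1<\dots<j_J$. Two of the directions $p_{j_i}/\|p_{j_i}\|$ are within $\eta$ of each other. Hence there are indices $a<b$ such that, with $h=\|p_a\|$ and $e=p_b/\|p_b\|$,
$$R\le\eta h,\qquad\|p_b\|\ge3h,\qquad\|p_a-he\|\le\eta h.$$

Let $a\le j<b$. By (12) and (11), the inequality $\langle e_j,y-p_j\rangle+R\ge c\ell_j$ holds at $y=0$ and at $y=p_b$. It holds on the segment between them, so
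$$\langle e_j,\nu e-p_j\rangle+R\ge c\ell_j\qquad(0\le\nu\le2h).\tag{14}$$
Let $a'$ be the first index after $a$ with $\|p_{a'}-he\|>\beta h$. Then $a'\le b$. For $a\le j<a'$ we have $\|p_j-he\|\le\beta h$, and (14) with $\nu=0$ and $\nu=2h$ gives
$$|\langle e_j,e\rangle|\le\beta+\eta\le\bar\varepsilon/2.$$

Let $\pi$ be the orthogonal projection onto $e^\perp$. For $a\le j<m\le a'$,
$$\langle\pi e_j,\pi p_m-\pi p_j\rangle\ge\langle e_j,p_m-p_j\rangle-\tfrac{\bar\varepsilon}2(s_m-s_j).$$
Thus $\pi p_a,\dots,\pi p_{a'}$, with the numbers $s_j$ and the vectors $\pi e_j$, form an $\bar\varepsilon$-chain in dimension $k-1$. Taking $\nu=\langle p_j,e\rangle\in[0,2h]$ in (14) shows that $(0,R)$ is a target of this chain. By the induction hypothesis,
$$s_{a'}-s_a\le\bar A(\|\pi p_a\|+R)\le2\bar A\eta h.$$
Therefore $\|p_{a'}-he\|\le(2\bar A+1)\eta h=\beta h$, contrary to the choice of $a'$. This proves (13).

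*Part 2. Put $D=(S+2)^{k+2}$. Fix $n<M$, and write $\Delta_m=p_m-p_n$ and $\tau_m=s_m-s_n$ for $m>n$. There is $q_n$ with $\|q_n\|\le1$ and*
$$\langle q_n,\Delta_m\rangle+2\varepsilon\tau_m\ge\|\Delta_m\|/D\qquad(n<m\le M).\tag{15}$$

We first show that, for all weights $\lambda_m\ge0$,
$$\sum_m\lambda_m\|\Delta_m\|\le DX,\qquad\text{where }X:=\Big\|\sum_m\lambda_m\Delta_m\Big\|+2\varepsilon\sum_m\lambda_m\tau_m.\tag{16}$$
By Lemma 2.2(a), applied to the vectors $(\Delta_m,\tau_m,\|\Delta_m\|)$, we may assume that at most $k+2$ weights are positive. For $m$ with $\lambda_m>0$, put
$$\Lambda=\sum_{i\ge m}\lambda_i,\qquad\bar p=\frac1\Lambda\sum_{i\ge m}\lambda_ip_i,\qquad\bar\tau=\frac1\Lambda\sum_{i\ge m}\lambda_i\tau_i.$$
Averaging (11) shows that $(\bar p,\varepsilon\bar\tau)$ is a target of the chain $p_n,\dots,p_m$, whose length is $\tau_m\le\bar\tau$. By (13), $\|\Delta_m\|\le(S+1)(\|\bar p-p_n\|+2\varepsilon\bar\tau)$. Since $\lambda_m\le\Lambda$,
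$$\lambda_m\|\Delta_m\|\le(S+1)\Big(\Big\|\sum_{i\ge m}\lambda_i\Delta_i\Big\|+2\varepsilon\sum_{i\ge m}\lambda_i\tau_i\Big)\le(S+1)\Big(X+\sum_{i<m}\lambda_i\|\Delta_i\|\Big).$$
So the quantity $X+\sum_{i\le m}\lambda_i\|\Delta_i\|$ grows by a factor of at most $S+2$ at each positive weight. This proves (16).

Now consider
$$\Phi(\lambda,q)=\sum_m\lambda_m\big(\langle q,\Delta_m\rangle+2\varepsilon\tau_m-\|\Delta_m\|/D\big),$$
with $\lambda$ in the unit simplex and $\|q\|\le1$. By (16), $\min_\lambda\max_q\Phi\ge0$, and Lemma 2.2(b) gives (15).

*Part 3. Averaging over directions.* By (11), $\|\Delta_m\|\ge c\ell_n-\varepsilon\tau_m$. Together with (15), this gives
$$\langle q,\Delta_m\rangle+3\varepsilon\tau_m\ge\frac{c\ell_n}{2D}\qquad\text{whenever }m>n\text{ and }\|q-q_n\|\le\frac1{2D}.\tag{17}$$
For $\|q\|\le2$, define
$$\psi_n(q)=\min_{n\le m\le M}\big(\langle q,p_m\rangle+3\varepsilon s_m\big).$$
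Then $\psi_{n+1}\ge\psi_n$. By (17), $\psi_{n+1}-\psi_n\ge c\ell_n/(2D)$ on a ball that occupies the fraction $(4D)^{-k}$ of the ball $\{\|q\|\le2\}$. Hence the mean of $\psi_M-\psi_0$ over the latter ball is at least $\omega L$, where $\omega=c(2D)^{-1}(4D)^{-k}$.

On the other hand, $\psi_M(q)-\psi_0(q)\le2\max_m\|p_M-p_m\|+3\varepsilon L$. By (13),
$$\omega L\le4S(\|p_0-z\|+r)+(4S+3)\varepsilon L.$$
The lemma follows with $\varepsilon_k=\min\{\bar\varepsilon/2,\ \omega/(8S+6)\}$ and $A_k=8S/\omega$. □

An inertial sequence need not be a chain, because it may move even when $x_n\in K_n$. Under (3), however, a suitable subsequence is a chain and accounts for the whole length.

**Lemma 4.3** *Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $\mathbb R^N$ with a common point $z$, and let $x_{n+1}=P_{K_n}(x_n+\theta_n(x_n-x_{n-1}))$ for $n\geq1$. If (3) holds, there is a constant $A$, depending only on $N$ and $T$, such that*
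$$\sum_{i=n}^\infty\|x_{i+1}-x_i\|\le A\big(\|x_n-z\|+\|x_n-x_{n-1}\|\big)\qquad(n\ge1).$$

*Proof* By shifting the indices, it suffices to bound the sum that starts at $i=1$. Put $\delta_n=\|x_{n+1}-x_n\|$, $g_0=\delta_0$, and $g_n=\operatorname{dist}(x_n,K_n)$ for $n\ge1$. Nonexpansiveness gives
$$\delta_n\le\|x_{n+1}-P_{K_n}x_n\|+g_n\le|\theta_n|\delta_{n-1}+g_n.$$
Let $\lambda=1-1/T$ and $\kappa=1-1/(2T)$. By (7), $|\theta_n|t_{n+1}=t_n-1\le\lambda t_n$, and so $t_{n+1}\delta_n\le\lambda t_n\delta_{n-1}+Tg_n$. With $G_n=\max_{0\le i\le n}\kappa^{n-i}g_i$, we obtain
$$\delta_n\le T\sum_{i=0}^n\lambda^{n-i}g_i\le\frac{T\kappa}{\kappa-\lambda}G_n\le2T^2G_n.\tag{18}$$

Call $n\ge1$ a *record* if $g_n>\kappa G_{n-1}$. At a record, $G_n=g_n>0$. At any other $n\geq 1$, $G_n=\kappa G_{n-1}$. Fix $m\ge1$, let $n_0<\dots<n_{M-1}$ be the records below $m$ (possibly none), and put $n_M=m$. Define $p_j=x_{n_j}$ and $s_j=\sum_{0\le n<n_j}\delta_n$. Summing (18) between consecutive records gives
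$$s_0\le4T^3\delta_0,\qquad s_{j+1}-s_j\le4T^3g_{n_j}\quad(0\le j<M).$$

For $j<M$, let $e_j=(P_{K_{n_j}}p_j-p_j)/g_{n_j}$. This is a unit vector, and (4) gives $\langle e_j,y-p_j\rangle\ge g_{n_j}$ for all $y\in K_{n_j}$. The set $K_{n_j}$ contains $z$ and all iterates after $x_{n_j}$. We therefore have a $0$-chain, and hence an $\varepsilon_N$-chain, with $c=1/(4T^3)$ and target $(z,0)$. Since $\|p_0-x_1\|\le s_0$, Lemma 4.2 yields
$$\sum_{n<m}\delta_n=s_M\le s_0+A_N(\|x_1-z\|+s_0).$$
Let $m\to\infty$ and take $A=4T^3(1+A_N)$. □

The next lemma does not require (3).

**Lemma 4.4** *Let Assumption 3.1 hold, let $C$ be bounded, and let $\theta_n\in[0,1]$. Every infinite sequence generated by Algorithm 3.3 is bounded and satisfies $x_{n+1}-x_n\to0$.*

*Proof* Suppose that $\{x_n\}$ is unbounded. Choose indices $n_k$ with $\|x_{n_k}\|\to\infty$ and $\|x_{n_k}\|\ge\|x_{n_k-1}\|$. At these indices,
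$$\|v_{n_k}\|\le3\|x_{n_k}\|,\qquad\langle v_{n_k},x_{n_k}\rangle\ge\|x_{n_k}\|^2.$$
We may thus assume that $x_{n_k}/\|x_{n_k}\|\to q$ and $v_{n_k}/\|x_{n_k}\|\to q'$, where $\langle q',q\rangle\ge1$.

For fixed $n$ and $n_k>n$, we have $x_{n_k}\in K_n$, so $\langle v_n-\bar v_n,x_{n_k}-\bar v_n\rangle\le0$. It follows that $\langle v_n-\bar v_n,q\rangle\le0$ for every $n$. Now put $n=n_k$ and divide by $\|x_{n_k}\|$. Since $C$ is bounded, the limit is $\langle q',q\rangle\le0$, a contradiction. So $\{x_n\}$ is bounded.

Put $d_n=x_n-x_{n-1}$ and $g_n=\operatorname{dist}(x_n,K_n)$. We have $g_n\le\|x_n-x_m\|$ for all $m>n$. For each $\epsilon>0$, the iterates with $g_n\ge\epsilon$ are therefore $\epsilon$-separated, and so finite in number. Thus $g_n\to0$. Applying (5) with $K=K_n$, $x=v_n$ and $y=P_{K_n}x_n$ gives
$$\|d_{n+1}\|^2+\|d_{n+1}-\theta_nd_n\|^2\le\theta_n^2\|d_n\|^2+o(1).\tag{19}$$

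Suppose that $s:=\limsup\|d_n\|>0$, and fix an integer $p\ge1$. Choose a new subsequence along which $d_{n_k-i}\to d^{(i)}$ and $\theta_{n_k-i}\to\theta^{(i)}$ for $0\le i\le p$, with $\|d^{(0)}\|=s$. By (19), for $i<p$,
$$\|d^{(i)}\|^2+\|d^{(i)}-\theta^{(i+1)}d^{(i+1)}\|^2\le(\theta^{(i+1)})^2\|d^{(i+1)}\|^2\le s^2.$$
If $\|d^{(i)}\|=s$, this forces $\theta^{(i+1)}=1$ and $d^{(i+1)}=d^{(i)}$. Hence all the $d^{(i)}$ are equal, and $\|x_{n_k}-x_{n_k-p}\|\to ps$. For large $p$, this contradicts boundedness. □

The linesearch enters only in the following lemma, whose proof is the usual Armijo argument.

**Lemma 4.5** *Let Assumption 3.1 hold and let $\{\theta_n\}$ be bounded. If Algorithm 3.3 generates a bounded infinite sequence with $x_{n+1}-x_n\to0$, then all its cluster points lie in $\Gamma$.*

*Proof* We have $v_n-x_{n+1}\to0$. By (10), $\bar v_n-x_{n+1}\to0$, and hence $\bar v_n-x_n\to0$. By local boundedness, $\{u_n\}$, $\{y_n\}$, $\{z_n\}$ and $\{w_n\}$ are bounded. From (9) and (10),
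$$\sigma_1\alpha_n\|\bar v_n-y_n\|^2\le\alpha_n\phi_n\le\langle w_n,\bar v_n-z_n\rangle\le\|w_n\|\,\|\bar v_n-x_{n+1}\|\to0.\tag{20}$$

Let $x^*$ be a cluster point. Along a subsequence, $\bar v_n\to x^*\in C$, $u_n\to u^*\in F(x^*)$, $\rho_n\to\rho>0$ and $y_n\to y^*=P_C(x^*-\rho u^*)$.

Suppose that $y^*\ne x^*$. By (20), $\alpha_n\to0$ along the subsequence. For large $n$ in it, the trial point $\tilde z_n=\bar v_n+(\alpha_n/\gamma)(y_n-\bar v_n)\in C$ was therefore rejected, and $\tilde z_n\to x^*$. Choose $\tilde w_n\in F(\tilde z_n)$ with $\tilde w_n\to u^*$. Rejection and (9) give
$$\langle\tilde w_n,\bar v_n-y_n\rangle<\sigma_2\langle u_n,\bar v_n-y_n\rangle.$$
In the limit, $\langle u^*,x^*-y^*\rangle\le0$, which contradicts (6). Hence $y^*=x^*$, and $x^*\in\Gamma$. □

We can now prove the main theorem.

**Theorem 4.6** *Let Assumption 3.1 hold, and let the real factors $\theta_n$ satisfy (3). Then Algorithm 3.3 either stops at a solution or generates a sequence that converges to some $x^*\in\Gamma$. In the second case, for all $n\ge1$,*
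$$\|x_n-x^*\|\le\sum_{i=n}^\infty\|x_{i+1}-x_i\|\le A\big(\operatorname{dist}(x_n,\Gamma_M)+\|x_n-x_{n-1}\|\big),\tag{21}$$
*where $A$ depends only on $N$ and $T$.*

*Proof* Suppose that the sequence is infinite. By Lemma 3.6, we may apply Lemma 4.3 with any $z\in\Gamma_M$. Hence the sequence has finite length, converges to a point $x^*$, and satisfies (21). Since $|\theta_n|\le t_n\le T$, Lemma 4.5 gives $x^*\in\Gamma$. □

On a bounded feasible set, a weaker conclusion holds without (3).

**Theorem 4.7** *Let Assumption 3.1 hold, let $C$ be bounded, and let $\theta_n\in[0,1]$ be arbitrary. Then Algorithm 3.3 either stops at a solution or generates a bounded sequence with $x_{n+1}-x_n\to0$ and $\operatorname{dist}(x_n,\Gamma)\to0$. If $\Gamma$ is totally disconnected (for example, finite), this sequence converges to a solution.*

*Proof* The first assertion follows from Lemmas 4.4 and 4.5. By Lemma 2.2(c), the cluster points form a connected subset of $\Gamma$, which gives the second. □

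*Remark 4.8* By Proposition 3.2(c), the hypotheses of Izuchukwu and Shehu (2021, Theorem 4.12) imply those of Theorem 4.6. The latter also admits every constant $\theta\in(-1,1)$. By Proposition 3.2(b), it admits bounded factors of any size that are reset to zero periodically. The constant in (21) is independent of $F$, $C$ and the linesearch parameters.

## 5 Convergence Analysis for Algorithm 3.5

Lemma 4.3 concerns arbitrary nested convex sets, and the proof of Lemma 4.4 uses only (8) and Step 3. Both apply to Algorithm 3.5, so only Lemma 4.5 has to be replaced.

**Lemma 5.1** *Let Assumption 3.1 hold and let $\{\theta_n\}$ be bounded. If Algorithm 3.5 generates a bounded sequence with $x_{n+1}-x_n\to0$, then all its cluster points lie in $\Gamma$.*

*Proof* As before, $\bar v_n-x_{n+1}\to0$ and $\bar v_n-x_n\to0$. Since $\|z_n-\bar v_n\|\le1$, the sequence $\{w_n\}$ is bounded. Let $\tau_n$ be the final value of $\tau$ in the $n$th call of Procedure S. Either $\tau_n\le1/n$ or $\tau_n^2/2\le\langle w_n,\bar v_n-z_n\rangle$. By (10), $\tau_n\to0$.

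For large $n$, the test in line 2 was therefore met with $\tau=2\tau_n$. So there is a finite set $W_n$, consisting of values of $F$ at points within $2\tau_n$ of $\bar v_n$, such that
$$\min_{w\in W_n}\langle w,\bar v_n-y\rangle\le2\tau_n\qquad\forall y\in C(\bar v_n).\tag{22}$$

Let $\bar v_n\to x^*$ along a subsequence, and put $Y=\{y\in C:\|y-x^*\|\le1/2\}$. Fix $y\in Y$. Then (22) applies to $y$ for large $n$ in the subsequence. By local boundedness and outer-semicontinuity, the minimizers in (22) have a cluster point $w\in F(x^*)$, and $\langle w,x^*-y\rangle\le0$. Hence
$$\max_{y\in Y}\min_{w\in F(x^*)}\langle w,x^*-y\rangle\le0.$$
The set $F(x^*)$ is compact and convex. By Lemma 2.2(b), there is $u\in F(x^*)$ with $\langle u,y-x^*\rangle\ge0$ for all $y\in Y$. By convexity of $C$, this inequality extends to all $y\in C$. □

**Theorem 5.2** *Let Assumption 3.1 hold, so that $F$ has convex values but need not be inner-semicontinuous. Let $\{x_n\}$ be generated by Algorithm 3.5.*

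(a) *If (3) holds, then $\{x_n\}$ converges to some $x^*\in\Gamma$ and satisfies (21).*

(b) *If $C$ is bounded and $\theta_n\in[0,1]$, then $\operatorname{dist}(x_n,\Gamma)\to0$. If in addition $\Gamma$ is totally disconnected, then $\{x_n\}$ converges to a solution.*

*Proof* Repeat the proofs of Theorems 4.6 and 4.7, using Lemma 5.1 in place of Lemma 4.5. □

## 6 Examples and Sharpness

We now show that the conditions on $\theta_n$ in Theorems 4.6 and 4.7 are sharp. In each example we first construct a trajectory and then a mapping for which Algorithm 3.3 follows it. The parameters $\gamma$, $\sigma$ and $\{\rho_n\}$ are fixed in advance.

**Lemma 6.1** *Let $I\subset\mathbb R^2$ be nonempty, compact and convex. Let $p_1,p_2,\dots$ be a finite or infinite list of distinct points, and let the vectors $f_i$ satisfy $\langle f_i,p_i-y\rangle>0$ for all $y\in I$. If the list is infinite, assume that $\operatorname{dist}(p_i,I)\to0$ and $f_i\to0$. Then there is a continuous $F:\mathbb R^2\to\mathbb R^2$ with $F(p_i)=f_i$ such that $\Gamma=\Gamma_M=I$ for every closed convex $C\supset I$.*

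*Proof* The points $p_i$ lie outside $I$ and can accumulate only on $I$. Choose pairwise disjoint closed discs $U_i$ centered at $p_i$, of radius at most $\frac12\operatorname{dist}(p_i,I)$, such that $\langle f_i,x-y\rangle>0$ for $x\in U_i$ and $y\in I$. Let $\chi_i:\mathbb R^2\to[0,1]$ be continuous and supported in $U_i$, with $\chi_i(p_i)=1$. Put $F_0(x)=x-P_Ix$ and
$$F(x)=F_0(x)+\sum_i\chi_i(x)\big(f_i-F_0(x)\big).$$
The terms have disjoint supports, and the $i$th has norm at most $\|f_i\|+\frac32\operatorname{dist}(p_i,I)$. So the sum converges uniformly and $F$ is continuous.

We have $F=0$ on $I$, and $\langle F(x),x-y\rangle>0$ for $x\notin I$ and $y\in I$. Thus $\Gamma=I\subset\Gamma_M$. If $x\in C\setminus I$, the midpoint $x'$ of $x$ and $P_Ix$ lies in $C\setminus I$ and satisfies $\langle F(x'),x'-x\rangle<0$. Hence $x\notin\Gamma_M$. □

**Lemma 6.2** *Let $Q_1\supset Q_2\supset\cdots$ be closed convex sets. Suppose that $x_{n+1}=P_{Q_n}(v_n)$, where $v_n=x_n+\theta_n(x_n-x_{n-1})$, and that $\xi_n:=v_n-x_{n+1}\ne0$. Let the points $z_n$ satisfy*
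$$\langle\xi_n,z_n-x_{n+1}\rangle=0,\qquad\|z_n-x_{n+1}\|\le\|\xi_n\|,\tag{23}$$
*and let $F$ be singlevalued with*
$$F(v_n)=\frac{v_n-z_n}{\gamma\rho_n},\qquad F(z_n)=\frac{2\xi_n}{\gamma\rho_n}.\tag{24}$$
*If $C$ contains all the points $x_n$, $v_n$ and $v_n+(z_n-v_n)/\gamma$, then Algorithm 3.3, started at $x_0,x_1$, never stops and generates $\{x_n\}$.*

*Proof* We argue by induction on $n$. Step 1 gives $\bar v_n=v_n$ and $y_n=v_n+(z_n-v_n)/\gamma\ne v_n$. The first trial point in Step 2 is $z_n$. It is accepted because, by (23),
$$\langle F(z_n),v_n-y_n\rangle=\frac{2\|\xi_n\|^2}{\gamma^2\rho_n}\ge\frac{\|v_n-z_n\|^2}{\gamma^2\rho_n}=\langle F(v_n),v_n-y_n\rangle\ge\phi_n.$$
Hence $K_n=K_0\cap H_1\cap\dots\cap H_n$, where $H_i=\{y:\langle\xi_i,y-x_{i+1}\rangle\le0\}$. By (4), $H_i\supset Q_i\supset Q_n$ for $i\le n$, so $x_{n+1}\in K_n$. Since $x_{n+1}=P_{H_n}(v_n)$ and $K_n\subset H_n$, we get $x_{n+1}=P_{K_n}(v_n)$. □

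To combine the two lemmas, observe that if $I\subset\operatorname{int}Q_n$, then (4) gives
$$\langle\xi_n,v_n-y\rangle>\langle\xi_n,x_{n+1}-y\rangle>0\qquad\forall y\in I.\tag{25}$$

**Example 6.3** Let $\theta_n\in[0,1]$ with $\sup t_n=\infty$, and let $I=[-1,1]\times\{0\}$. We construct a continuous singlevalued problem with $\Gamma=\Gamma_M=I$ whose iterates $x_n=(a_n,b_n)$ cluster at both ends of $I$. Since $t_n\le1+t_{n+1}$, the supremum of every tail of $\{t_n\}$ is infinite.

*The first coordinate.* Put $r_k=1+2^{-k}$, $a_0=a_1=2$ and $m_0=1$. We define nonincreasing radii $R_n>1$ in stages, and let $a_{n+1}$ be the projection of $a_n+\theta_n(a_n-a_{n-1})$ onto $[-R_n,R_n]$.

Suppose that $a_{m_k-1}=a_{m_k}=(-1)^kr_k$. Choose $n_k\ge m_k$ with $t_{n_k+1}>2^{k+3}$. Take $R_n=r_k$ for $m_k\le n<n_k$, so that $a_n$ stays constant up to the index $n_k$. From $n=n_k$ until the stage ends, take $R_n=r_{k+1}$.

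The step from $a_{n_k}$ has length $2^{-k-1}$ and points toward the opposite endpoint. Until that endpoint is reached, the following steps have the same direction and have lengths $2^{-k-1}\theta_{n_k+1}\cdots\theta_n$. If it were never reached, the total displacement would be
$$2^{-k-1}t_{n_k+1}>4>r_k+r_{k+1},$$
which is impossible. So some term equals $(-1)^{k+1}r_{k+1}$, and the next term has the same value. Let $m_{k+1}$ be the index of this next term, and begin stage $k+1$ there.

All steps in stage $k$ have length at most $2^{-k-1}$. Thus $a_{n+1}-a_n\to0$ and $R_n\to1$, while both $1$ and $-1$ are cluster points of $\{a_n\}$.

*The second coordinate.* Put $b_0=b_1=1$ and $\hat b_n=b_n+\theta_n(b_n-b_{n-1})$. Given nonzero $b_n$ and $\hat b_n$, choose $b_{n+1}$ with the sign of $\hat b_n$ so that
$$0<|b_{n+1}|\le\tfrac12\min\{|b_n|,|\hat b_n|\},\qquad\hat b_{n+1}\notin\{0,\hat b_1,\dots,\hat b_n\}.$$
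This is possible because the last requirement excludes only finitely many values.

*The mapping.* The rectangles $Q_n=[-R_n,R_n]\times[-|b_{n+1}|,|b_{n+1}|]$ decrease to $I$ and contain $I$ in their interiors. By construction, $x_{n+1}=P_{Q_n}(v_n)$, the points $v_n$ are distinct, $\xi_n\ne0$, and $\xi_n\to0$.

Choose $z_n$ on the segment described by (23), different from all $v_i$ and from all earlier $z_i$. By (25) and compactness of $I$, we can take it so close to $x_{n+1}$ that $\langle v_n-z_n,v_n-y\rangle>0$ for all $y\in I$. By (23) and (25), we also have $\langle\xi_n,z_n-y\rangle>0$ for all $y\in I$.

The distances from $v_n$ and $z_n$ to $I$ tend to zero, and so do the values in (24). Lemma 6.1 therefore provides a continuous $F$ satisfying (24), with $\Gamma=\Gamma_M=I$. Take $C=\mathbb R^2$ or a sufficiently large disc. By Lemma 6.2, Algorithm 3.3 generates the divergent sequence $\{x_n\}$.

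**Example 6.4** Let $\theta_n=\theta>1$ and let $\rho_n$ be constant. We construct a continuous singlevalued problem on a disc, with $\Gamma=\Gamma_M=\{0\}$, whose iterates cycle on the unit circle.

Let $k$ be the least integer with $k\ge8$ and $\theta\cos(2\pi/k)\ge1$, and put $\varphi=2\pi/k$. We claim that
$$\theta\cos2\varphi\le\cos\varphi.$$
This is clear for $k=8$. For $k\ge9$, put $\varphi'=2\pi/(k-1)$. Then $\theta\cos\varphi'<1$, and $\sin\varphi'\le\frac98\sin\varphi$ by concavity of the sine. Hence $\cos2\varphi=1-2\sin^2\varphi\le\cos^2\varphi'$, and $\theta\cos2\varphi<\cos\varphi'<\cos\varphi$.

Let $x_n=(\cos n\varphi,\sin n\varphi)$. Let $Q$ be the regular polygon with these vertices, and let $\ell$ be its side length. Then $\xi_n=\theta(x_n-x_{n-1})-(x_{n+1}-x_n)$ is nonzero, and
$$\langle\xi_n,x_n-x_{n+1}\rangle=\ell^2(1-\theta\cos\varphi)\le0,\qquad\langle\xi_n,x_{n+2}-x_{n+1}\rangle=\ell^2(\theta\cos2\varphi-\cos\varphi)\le0.$$
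By (4), $x_{n+1}=P_Q(v_n)$.

Take $Q_n=Q$, $z_n=x_{n+1}$ and $I=\{0\}$. The points $z_n$ run through the $k$ vertices of $Q$, the points $v_n$ run through $k$ distinct points outside $Q$, and the values (24) have period $k$. By (25), Lemma 6.1 applies to these $2k$ points. By Lemma 6.2, Algorithm 3.3 generates $\{x_n\}$ on a sufficiently large disc $C$. Thus $\operatorname{dist}(x_n,\Gamma)=1$ for all $n$.

Theorem 4.6 and Example 6.3 together give the exact criterion.

**Theorem 6.5** *Fix $\gamma$, $\sigma$, $\{\rho_n\}$ and factors $\theta_n\in[0,1]$. The following statements are equivalent.*

(a) *$\sup_nt_n<\infty$.*

(b) *For every problem satisfying Assumption 3.1, every infinite sequence generated by Algorithm 3.3 has finite length.*

(c) *For every such problem, every infinite sequence generated by Algorithm 3.3 converges.*

*When they hold, the limit is a solution. When (a) fails, (c) fails for a continuous singlevalued mapping on $C=\mathbb R^2$ with $\Gamma=\Gamma_M$.*

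*Proof* Theorem 4.6 shows that (a) implies (b) and that the limit lies in $\Gamma$. Clearly (b) implies (c). Example 6.3 proves the last assertion, and hence that (c) implies (a). □

*Remark 6.6* Example 6.3 starts with $x_0=x_1$. For such a start, the first iteration of Algorithm 1.1 gives $x_2=x_1$. By Remark 3.4(a), the example built for the shifted parameters therefore makes Algorithm 1.1 itself diverge. In particular, the theorem of Izuchukwu and Shehu cannot be extended to any factors $\theta_n\to1$, since then $t_n\to\infty$. Their experiments with $\theta_n=(n-1)/(n+4)$ concern bounded feasible sets with a unique solution, which is a situation treated by Theorems 4.7 and 5.2(b).

## 7 Conclusion

For continuous, locally bounded multivalued problems in $\mathbb R^N$ with a Minty solution, and for factors in $[0,1]$, boundedness of $\{t_n\}$ is exactly the condition under which Algorithm 3.3 always converges. It also gives finite length. On bounded feasible sets, the iterates approach the solution set for all factors in $[0,1]$, and no constant factor above one has this guarantee. Algorithm 3.5 has the same positive guarantees for convex-valued mappings without inner-semicontinuity, although we have proved sharpness only for Algorithm 3.3.

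Both methods keep all their half-spaces. The constant in (21) supplied by our proof grows very rapidly with $N$, so (21) is not a practical complexity bound. We leave open whether (3) remains necessary when $F$ is required to be monotone or Lipschitz continuous.
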